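# Near-Optimal Hybrid Approximation Algorithms for Convex Problems with Expectation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Hybrid approximation algorithms solve a stochastic program by optimizing a cheap model and correcting it with evaluations of the true functions and gradients. The number of evaluations that the best such algorithm needs is determined, up to logarithmic factors, for convex problems with expectation constraints and a known multiplier bound. Two types of models are treated. In the first, the functions are differentiable and the curvature of each is known within a factor $\kappa>1$. Without constraints, $O(\kappa\log(\kappa V/\varepsilon))$ evaluations are known to give accuracy $\varepsilon$, where $V$ bounds the linearization error. With polynomially many constraints, the worst-case number is shown to be $\tilde\Theta((\kappa-1)V/\varepsilon)$. Hence no algorithm keeps a linear rate that depends only on $\kappa$. In the second, the model is one fixed sample of $n$ scenario functions with $H$-Lipschitz gradients. After $R$ exact evaluations on a set of diameter $D$, the optimal error in high dimension is $\tilde\Theta(HD^2/(nR^2))$, provided that $n$ and $R$ exceed a logarithmic threshold. Here the dimension and the number of constraints enter only through logarithms.

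**Keywords** Stochastic Hybrid Approximation · Expected-Value Constraints · Oracle Complexity · Relative Smoothness · Variance Reduction

## 1 Introduction

In power system planning, finance and process control, the objective and the constraints of a problem are often expectations that are expensive to evaluate. One evaluation may require solving a second-stage problem for thousands of scenarios. A simpler model, such as a certainty-equivalent problem or a problem with few scenarios, is usually available and can be optimized at low cost. It is natural to ask how many evaluations such a model can save.

Two standard families of methods do not combine these resources. Sample-average approximation replaces the problem with one large model [3], and stochastic approximation follows sampled gradients without a model [4]. The hybrid procedure of Cheung and Powell [2] does combine them, by minimizing a model repeatedly and correcting its slope. Tinoco De Rubira and Hug [1] extend it to expectation constraints, and a related scheme is known in process control as modifier adaptation [5]. The experiments in [1] suggest that an accurate model speeds up convergence. The analysis there gives a convergent subsequence under a "bounded drift" assumption on the iterates, and leaves the rate open.

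Without constraints, the value of a model is well understood. If its curvature is correct within a factor $\kappa$, slope corrections converge linearly at a rate that depends only on $\kappa$ [6] [7]. Other guarantees are available when the Hessians of the model and the objective are uniformly close [8] [9] [10]. For smooth scenario functions, $n$ fresh scenarios per iteration divide the effective condition number by $n$ [11]. Jin, Karmarkar, Sidford and Wang [12] show that the same scenarios can be reused if the solutions of the subproblems are randomly perturbed. With smooth constraints but no model, the optimal number of evaluations has the same order as in the unconstrained case [13]. To the best of our knowledge, the optimal number has not been determined when both a model and constraints are present.

In this work, that number is determined for two types of models. Constraints have opposite effects on them.

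- **Curvature models (main result).** Suppose that the curvature of each of $m$ differentiable convex functions is known within a factor $\kappa$, and that $V$ bounds their linearization errors. Then $\tilde O((\kappa-1)V\log(2m)/\varepsilon)$ evaluations suffice for small $\varepsilon$, with no drift assumption and no dependence on the dimension (Theorem 1). For some $m$ polynomial in $\kappa V/\varepsilon$, every randomized algorithm needs $\tilde\Omega((\kappa-1)V/\varepsilon)$ rounds, even with polynomially many evaluations per round (Theorem 2). Constraints thus raise the cost from logarithmic to nearly linear in $1/\varepsilon$, however close $\kappa>1$ is to one.
- **Sampled models.** For convex scenario functions with $H$-Lipschitz gradients, one fixed sample of size $n$ and $R$ exact evaluations give error $\tilde O(HD^2/(nR^2))$ once $n$ and $R$ exceed a logarithmic threshold (Theorem 3). This is optimal in high dimension (Theorem 4). Without constraints, the upper bound is essentially contained in [11] [12]. The new part is that constraints cost only a logarithm.

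These results count accurate evaluations, and they treat computations with the model as free. They do not give a rate for the single-sample algorithm of [1] itself.

This paper is organized as follows. Section 2 introduces the problem and the notation. Sections 3 and 4 treat curvature models and sampled models, each with an algorithm, a convergence analysis and a lower bound. Section 5 summarizes the findings and the remaining questions.

## 2 General Problem

The problem considered is

$$\underset{x\in\mathscr X}{\text{minimize}}\quad \mathscr F(x)\qquad\text{subject to}\quad \mathscr G_i(x)\le0,\quad i=1,\dots,m-1, \tag{1}$$

where $\mathscr X\subset\mathbb R^d$ is compact and convex, and each function is the expectation of a convex function of $x$. It is assumed that strong duality holds with a multiplier $\lambda^*$, and that a positive number $\pi\ge2\|\lambda^*\|_1$ is known.

Let $F_i:=\mathscr F+\pi\mathscr G_i$ for $i<m$ and $F_m:=\mathscr F$, and write $F_i=\mathbb E[f_i(\cdot,w)]$. All results are stated for the problem

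$$\underset{x\in\mathscr X}{\text{minimize}}\quad P(x):=\max_{1\le i\le m}F_i(x), \tag{2}$$

whose optimal value is denoted by $P^*$ and which has a minimizer $x^*$. If $\nu(x)\ge 0$ is the largest constraint violation and $\mathscr F^*$ is the optimal value of (1), then $P=\mathscr F+\pi\nu\ge\mathscr F^*+\pi\nu/2$. Hence $P^*=\mathscr F^*$, and $P(x)\le P^*+\varepsilon$ implies $\mathscr F(x)\le\mathscr F^*+\varepsilon$ and $\nu(x)\le2\varepsilon/\pi$. Conversely, the epigraph form of any problem (2) is a problem (1) whose multipliers sum to one. Lower bounds therefore transfer as well.

An *evaluation* at $a\in\mathscr X$ returns affine functions $\ell_i(\cdot;a)$, $i=1,\dots,m$. It is *$\delta$-accurate* if

$$\big|\ell_i(x;a)-F_i(a)-\nabla F_i(a)^T(x-a)\big|\le\delta$$

for all $i$ and all $x\in\mathscr X$, and it is *exact* if $\delta=0$. For a distribution with finitely many scenarios, an exact evaluation is one pass over them.

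The linearization error, or Bregman divergence, of a differentiable function $f$ is

$$B_f(x,a):=f(x)-f(a)-\nabla f(a)^T(x-a).$$

Unless otherwise stated, norms are Euclidean, logarithms are natural, and $c$ and $C$ are positive absolute constants.

## 3 Hybrid Approximation with Curvature Models

In this section the functions $F_i$ are convex and continuously differentiable.

**Assumption 1 (Curvature Models)** *Convex continuously differentiable functions $M_i$ and a number $\kappa>1$ are known such that $F_i-M_i$ and $\kappa M_i-F_i$ are convex on $\mathscr X$ for all $i$.*

**Assumption 2 (Scale)** *A point $x_0\in\mathscr X$ and a number $V$ are known such that $B_{F_i}(x,x_0)\le V$ for all $i$ and all $x\in\mathscr X$.*

Assumption 1 is equivalent to $B_{M_i}\le B_{F_i}\le\kappa B_{M_i}$ on $\mathscr X$. It puts no restriction on the values or slopes of the models. Throughout,

$$\theta:=\kappa-1,\qquad \rho:=\min\{1,\theta\}.$$

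The algorithm combines the exponential method of multipliers [14] with the Bregman steps of [6] [7]. Let $0<\varepsilon\le\rho V$ and $\Lambda:=2(\log m+2)$. Evaluations are assumed to be $\delta$-accurate with $\delta\le\varepsilon/(20\Lambda^2)$. Define

$$W:=3\rho V,\qquad \gamma:=\frac1{2W},\qquad \mu:=\frac\rho e,\qquad L:=e(\rho+\theta),$$

$$N:=\Big\lceil\frac{\log m+1}{\gamma\varepsilon}\Big\rceil,\qquad J:=\Big\lceil\frac L\mu\log\frac{2LV\Lambda^2}{\varepsilon}\Big\rceil .$$

After one evaluation at $x_0$, each function is split into a known convex part and a residual:

$$C_i(x):=\ell_i(x;x_0)+(1-\rho)B_{M_i}(x,x_0),\qquad E_i:=F_i-C_i .$$

On $\mathscr X$, the residuals satisfy

$$\rho B_{M_i}\le B_{E_i}\le(\rho+\theta)B_{M_i},\qquad |E_i|\le W. \tag{3}$$

For the second bound, note that $E_i$ is within $\delta$ of $B_{E_i}(\cdot,x_0)$. The latter lies in $[0,2\theta V]$ if $\theta\le1$, and in $[0,V]$ otherwise. An evaluation at $a$ gives the approximate linearization

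$$\hat E_i(x;a):=\ell_i(x;a)-C_i(a)-\nabla C_i(a)^T(x-a).$$

Let $\psi(s):=(e^{\gamma s}-1)/\gamma$ for $|s|\le2W$, and extend $\psi$ affinely with matching slopes. Then $\psi$ is convex and $1/e\le\psi'\le e$. For $\lambda\ge0$ and $(x,t)\in\mathscr X\times[-W,W]^m$, define the convex function

$$A_\lambda(x,t):=\max_i\big(C_i(x)+t_i\big)+\sum_i\lambda_i\,\psi\big(E_i(x)-t_i\big).$$

Let $\hat A_\lambda(x,t;a)$ be the same expression with $\hat E_i(x;a)$ in place of $E_i(x)$.

The algorithm starts from $\lambda_{0,i}=1/m$. At each iteration $k=0,\dots,N-1$, it sets $a_0=x_0$ and performs the following steps:

$$(a_{j+1},u_{j+1})\in\arg\min_{x,t}\Big\{\hat A_{\lambda_k}(x,t;a_j)+L\sum_i\lambda_{k,i}B_{M_i}(x,a_j)\Big\},\quad 0\le j<J, \tag{4a}$$

$$(y_k,t_k)=\frac{\sum_{j=1}^J(1-\mu/L)^{-j}(a_j,u_j)}{\sum_{j=1}^J(1-\mu/L)^{-j}}, \tag{4b}$$

$$\lambda_{k+1,i}=\lambda_{k,i}\exp\big(\gamma(\tilde E_{k,i}-t_{k,i})\big). \tag{4c}$$

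Here $\tilde E_{k,i}$ is the projection of $\hat E_i(y_k;y_k)$ on $[-W,W]$, so it is within $\delta$ of $E_i(y_k)$. The output is the average of $y_0,\dots,y_{N-1}$. Step (4a) is a convex problem that involves only the models and affine corrections.

The first drift term in [1] arises because the distance to the solution is measured with the model of the Lagrangian, which changes with the multipliers. In (4a), the effective multipliers $\lambda_{k,i}\psi'$ stay within a factor $e$ of $\lambda_{k,i}$. One measure of distance therefore serves for a whole inner loop.

### 3.1 Convergence

**Lemma 1** *For each $k$,*

$$A_{\lambda_k}(y_k,t_k)\le P^*+\|\lambda_k\|_1\Big(2e\delta+\frac{\varepsilon}{2\Lambda^2}\Big).$$

*Proof* Write $\lambda=\lambda_k$, $h=\sum_i\lambda_iM_i$ and $\sigma=e\delta\|\lambda\|_1$. The difference $E_i(x)-\hat E_i(x;a)$ is within $\delta$ of $B_{E_i}(x,a)$. From this, (3), and the bounds on $\psi'$,

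$$\mu B_h(x,a)-\sigma\le A_\lambda(x,t)-\hat A_\lambda(x,t;a)\le LB_h(x,a)+\sigma. \tag{5}$$

Let $t_i^*=E_i(x^*)$, so that $t^*\in[-W,W]^m$ and $A_\lambda(x^*,t^*)=P^*$. Let $b_j=B_h(x^*,a_j)$. The optimality condition of (4a) and the three-point identity for $B_h$ give

$$\hat A_\lambda(a_{j+1},u_{j+1};a_j)+LB_h(a_{j+1},a_j)\le\hat A_\lambda(x^*,t^*;a_j)+Lb_j-Lb_{j+1}.$$

Applying (5) on both sides, with $q=1-\mu/L$, gives

$$A_\lambda(a_{j+1},u_{j+1})\le P^*+2\sigma+L(qb_j-b_{j+1}).$$

After multiplication by $q^{-(j+1)}$, the last terms telescope to at most $Lb_0$. The weights sum to at least $q^{-J}$, so convexity gives

$$A_\lambda(y_k,t_k)\le P^*+2\sigma+Lq^Jb_0 .$$

The claim follows from $b_0\le V\|\lambda\|_1$ and the choice of $J$. □

**Theorem 1** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\rho V$, and let the evaluations be $\varepsilon/(20\Lambda^2)$-accurate, where $\Lambda=2(\log m+2)$. Then algorithm (4) returns a point $\bar y\in\mathscr X$ with $P(\bar y)\le P^*+\varepsilon$. The number of evaluations is at most*

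$$C\,\frac{(\kappa-1)V\Lambda}{\varepsilon}\,\log\frac{(\kappa-1)V\Lambda}{\varepsilon}.$$

*Proof* Let $S_k=\max_i(C_i(y_k)+t_{k,i})$ and $\alpha=3e\delta+\varepsilon/(2\Lambda^2)$. Then $\alpha+\delta\le\varepsilon/\Lambda^2$. From (4c),

$$\|\lambda_{k+1}\|_1-\|\lambda_k\|_1=\gamma\sum_i\lambda_{k,i}\psi(\tilde E_{k,i}-t_{k,i}).$$

Lemma 1 and $\psi'\le e$ therefore give

$$\gamma(S_k-P^*)\le\|\lambda_k\|_1-\|\lambda_{k+1}\|_1+\gamma\alpha\|\lambda_k\|_1 .$$

Also from (4c), for every $i$,

$$\gamma F_i(y_k)\le\gamma S_k+\log(\lambda_{k+1,i}/\lambda_{k,i})+\gamma\delta .$$

Let $\bar y_n$ be the average of $y_0,\dots,y_{n-1}$. Summing these inequalities over $k<n$ and using convexity gives

$$0\le\gamma n\big(P(\bar y_n)-P^*\big)\le\log m+1+\log\|\lambda_n\|_1-\|\lambda_n\|_1+\gamma\sum_{k<n}\big(\alpha\|\lambda_k\|_1+\delta\big). \tag{6}$$

Suppose that $n\le N$ and that $\|\lambda_k\|_1\le\Lambda$ for all $k<n$, as is true for $n=1$. Since $\gamma\varepsilon N\le2(\log m+1)$, the last term of (6) is at most $\gamma N\varepsilon/\Lambda\le1$. Since $\log s\le s/2$, inequality (6) then gives $\|\lambda_n\|_1\le\Lambda$. By induction, the last term is at most one for $n=N$. Using $1+\log s-s\le0$ in (6) gives

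$$P(\bar y_N)-P^*\le\frac{\log m+1}{\gamma N}\le\varepsilon .$$

The algorithm uses at most $1+NJ$ evaluations. The stated bound follows from $N\le6\rho V\Lambda/\varepsilon$, $L/\mu\le2e^2\theta/\rho$ and $L\le2e\theta$. □

The evaluation errors in Theorem 1 may be arbitrary. In particular, the evaluations may be sample averages, and the conclusion holds whenever all of them are accurate enough.

### 3.2 Lower Bound

For $m=1$, accuracy $\varepsilon$ takes only $O(\kappa\log(\kappa V/\varepsilon))$ evaluations [7]. The dependence on $\varepsilon$ in Theorem 1 might therefore seem to be a weakness of algorithm (4). The following network problem shows that it is unavoidable. Its constraints force a unit flow along a hidden path, and an evaluation reveals a turn of the path only if enough flow is sent to that turn.

Fix integers $K\ge1$ and $Q\ge1$. By scaling, assume that $V=6$, and let $\varepsilon\le\rho/21$. Set

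$$T:=\Big\lfloor\frac{\rho}{21\varepsilon}\Big\rfloor,\qquad n:=TK,\qquad\tau:=\frac\varepsilon K,\qquad q:=\Big\lceil\log_2\frac{4Qn^2}{\tau}\Big\rceil .$$

**The network.** There are nodes $(s,v)$ for $s=0,\dots,T$ and $v\in\{0,1\}^q$. Each node $(s,v)$ with $s<T$ is the root of a binary tree of depth $K$. The leaf reached by the string $p\in\{0,1\}^K$ is identified with $(s+1,v')$, where $v'$ consists of the last $q$ bits of the concatenation $vp$. The edges thus form $n$ levels. The set $\mathscr X$ consists of the unit flows from $(0,0^q)$ to the last layer, and $x_e$ is the flow on edge $e$.

A string $\sigma\in\{0,1\}^n$ defines a path through the network. At each level $l$, the edge that leaves this path is called its *exit* $e_l$. Both $e_l$ and the $l$-th edge of the path depend only on $\sigma_1,\dots,\sigma_l$. For $l>q$, either of these edges determines $\sigma_{l-q},\dots,\sigma_l$.

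**The functions.** Let $\varphi$ be a $C^\infty$ convex function with $\varphi(s)=0$ for $s\le\tau$ and $\varphi(s)=s-2\tau$ for $s\ge3\tau$. Then

$$0\le\varphi'\le1,\qquad 0\le s-\varphi(s)\le\min\{s,2\tau\}\quad\text{for }s\ge0. \tag{7}$$

Each index $i$ is given a set of edges $\mathscr E_i$, according to one of two cases.

- *Case A: $K\le\theta/2$.* There is one index for each tree, and $\mathscr E_i$ consists of all edges of that tree. Set $\omega=1/K$ and $\xi=2$.
- *Case B: $K>\theta/2$.* There is one index for each tree and each leaf of that tree, and $\mathscr E_i$ consists of the $K$ edges that leave the path from the root to the leaf. Set $\omega=1$ and $\xi=\rho$.

With $\mathscr E(\sigma):=\{e_1,\dots,e_n\}$, define

$$M_i(x):=\omega\sum_{e\in\mathscr E_i}\big(\varphi(x_e)-x_e\big),\qquad F_i(x):=M_i(x)+\xi\sum_{e\in\mathscr E_i\cap\mathscr E(\sigma)}\varphi(x_e). \tag{8}$$

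The set $\mathscr X$ and the models do not depend on $\sigma$.

**Lemma 2** *The functions (8) satisfy Assumptions 1 and 2 with $V=6$ and any $x_0\in\mathscr X$. If $x\in\mathscr X$ and $P(x)\le P^*+\varepsilon$, then every edge of the path $\sigma$ carries a flow of at least $2/3$.*

*Proof* Assumption 1 holds because $0\le\xi\le\theta\omega$ in both cases. For $x\in\mathscr X$, each level carries a total flow of one. The edges that leave a fixed path within one tree carry a total flow of at most one. Hence

$$\omega\sum_{e\in\mathscr E_i}x_e\le1,\qquad \sum_{e\in\mathscr E_i\cap\mathscr E(\sigma)}x_e\le1 .$$

From (7), $B_\varphi(s,s')\le s+s'$ for $s,s'\ge0$. It follows that $B_{F_i}\le2(1+\xi)\le6$.

The unit flow along $\sigma$ uses no exit, so $P^*\le0$. Suppose that $P(x)\le\varepsilon$. Fix one of the $T$ trees crossed by $\sigma$, and let $z$ be the total flow on the $K$ exits in it.

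In Case A, take the index $i$ of this tree. At each depth, the edges of the tree that are off the path carry at most $z$ in total. Hence (7) gives $-M_i(x)\le2\tau+z$. Then $F_i(x)\le\varepsilon$ implies

$$2(z-2K\tau)\le\varepsilon+2\tau+z,$$

so $z\le7\varepsilon$.

In Case B, take the index $i$ of this tree and of the leaf reached by $\sigma$. Then $-M_i(x)\le2K\tau$, and

$$\rho(z-2K\tau)\le\varepsilon+2K\tau,$$

so $z\le5\varepsilon/\rho$.

In both cases, the total flow on all exits is at most $7\varepsilon T/\rho\le1/3$. The claim follows from flow conservation. □

**Theorem 2** *Let $\kappa>1$, $V>0$ and $0<\varepsilon\le\rho V/126$, and let $K$ and $Q$ be positive integers. There are a polytope $\mathscr X$, models $M_i$, and a family of $C^\infty$ problems satisfying Assumptions 1 and 2 with the following property. Any randomized algorithm that makes $Q$ exact evaluations in $\mathscr X$ per round, and finds an $\varepsilon$-optimal point of each problem with probability at least $1/2$, needs at least*

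$$\frac{c\,\rho KV}{\varepsilon\log(QKV/\varepsilon)}-1$$

*rounds. The number of functions satisfies $m\le Q(KV/\varepsilon)^4$ if $K\le(\kappa-1)/2$, and $m\le2^KQ(KV/\varepsilon)^4$ otherwise.*

*Proof* The number of functions in (8) is $T2^q$ in Case A and $T2^{q+K}$ in Case B. With $2^q\le8Qn^2/\tau$, this gives the bounds on $m$.

The rest is a progress argument of the type introduced in [19]. Let $\sigma$ be uniformly random, fix the random choices of the algorithm, and suppose that it uses $R$ rounds with $(R+1)q<n$. Consider a modified run in which round $r$ is answered with $\{e_1,\dots,e_{rq}\}$ in place of $\mathscr E(\sigma)$. The points evaluated in round $r$ then depend only on $\sigma_1,\dots,\sigma_{(r-1)q}$.

Let $x$ be such a point, and let $l>rq$. Conditionally on these bits, any given edge equals $e_l$ with probability at most $2^{-q}$. Fewer than $1/\tau$ edges of level $l$ carry more than $\tau$. Hence

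$$\operatorname{Prob}(x_{e_l}>\tau)\le2^{-q}/\tau .$$

The same bound applies to the event that the output sends more than $\tau$ through the last edge of $\sigma$. There are at most $Qn^2$ events in total, so none occurs with probability at least $3/4$.

In that case, all omitted terms have zero value and zero gradient at the evaluated points. The modified run then coincides with the true run. Since $\tau<2/3$, Lemma 2 shows that the output is not $\varepsilon$-optimal. A successful algorithm must therefore have $R+1\ge n/q$, which is the stated bound. □

With $K=\max\{1,\lfloor\theta/2\rfloor\}$, it holds that $\rho K\ge\theta/4$. Theorem 2 with $Q=1$ then gives the lower bound

$$\frac{c\,(\kappa-1)V}{\varepsilon\log(\kappa V/\varepsilon)}-1\qquad\text{with}\qquad m\le2(\kappa V/\varepsilon)^4 .$$

For this number of functions, Theorems 1 and 2 match up to a factor $O(\log^3(\kappa V/\varepsilon))$. For fixed $\kappa$, $V$ and $\varepsilon$, letting $K$ grow shows that $\Omega(\log m/\log\log m)$ evaluations are needed. Hence the factor $\log m$ in Theorem 1 is also necessary, up to powers of $\log\log m$.

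## 4 Hybrid Approximation with a Fixed Sample

In this section the model consists of $n$ independent scenarios. They are drawn once, and their functions $f_i(\cdot,w)$ are completely known to the algorithm.

**Assumption 3 (Smooth Scenarios)** *Each $f_i(\cdot,w)$ is convex on $\mathbb R^d$ and has an $H$-Lipschitz gradient. The set $\mathscr X$ has diameter at most $D$, and evaluations are exact.*

The Hessians of the sample average are not assumed to be close to the true ones. For a budget of $R$ evaluations and a failure probability $\beta\in(0,1)$, define

$$k:=\Big\lceil8\log\frac{16nR^6d^3}{\beta^2}\Big\rceil,\qquad\chi:=3\log\frac{4mR}{\beta},\qquad b:=\Big\lfloor\frac nk\Big\rfloor,\qquad\eta:=\frac{672\chi H}{b}. \tag{9}$$

It is assumed that $n\ge k$ and $R\ge2(k+1)$. The sample is split into $k$ blocks of $b$ scenarios. For a center $z\in\mathbb R^d$, let

$$\Psi_i(x):=F_i(x)+\frac\eta2\|x-z\|^2,\qquad\Psi:=\max_i\Psi_i .$$

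Let $p(z)$ be the minimizer of $\Psi$ on $\mathscr X$, and let $\Phi(z)$ be its minimum value.

**Epoch.** An epoch takes a point $a\in\mathscr X$, a number $\Delta>0$, and a block $w_1,\dots,w_b$. It makes one evaluation, at $a$, and sets

$$c_i(x):=\ell_i(x;a)+\frac\eta2\|x-z\|^2,\qquad r:=\sqrt{2\Delta/\eta},\qquad\gamma:=\frac1{84Hr^2}.$$

Let $\mathscr Y:=\{x\in\mathscr X:\|x-a\|\le r\}$ and $\operatorname{lse}(s):=\gamma^{-1}\log\sum_ie^{\gamma s_i}$, and write $\mathbf c=(c_1,\dots,c_m)$. Starting from $U_0(x)=\|x-a\|^2/(2\gamma r^2)$ and $s_0=0\in\mathbb R^m$, it performs the following steps for $t=1,\dots,b$:

$$x_t=\arg\min_{x\in\mathscr Y}\big\{U_{t-1}(x)+\operatorname{lse}(s_{t-1}+\mathbf c(x))\big\}, \tag{10a}$$

$$\lambda_t=\nabla\operatorname{lse}(s_{t-1}+\mathbf c(x_t)), \tag{10b}$$

$$U_t(x)=U_{t-1}(x)+\sum_i\lambda_{t,i}\big(c_i(x)+h_{t,i}+g_{t,i}^T(x-x_t)\big), \tag{10c}$$

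$$s_t=s_{t-1}+\mathbf c(x_t)+h_t, \tag{10d}$$

where

$$h_{t,i}:=B_{f_i(\cdot,w_t)}(x_t,a),\qquad g_{t,i}:=\nabla f_i(x_t,w_t)-\nabla f_i(a,w_t).$$

The epoch returns $a^+=b^{-1}\sum_t(a+x_t)/2$. The differences $g_{t,i}$ are the control variates of [15], and the known functions $c_i$ are treated as predictions in the sense of [16]. The half step in $a^+$ lets each constraint absorb its own sampling error, whatever its multiplier is.

**Subproblem solver.** Fix $x_0\in\mathscr X$. The procedure $\mathscr A(z)$ first computes a minimizer $a_0$ of $\max_i\ell_i(x;x_0)+\frac\eta2\|x-z\|^2$ on $\mathscr X$. It then runs $k$ epochs, one for each block, with $\Delta_j=(7/8)^jHD^2/2$ for $j=0,\dots,k-1$. Each epoch starts from the output of the previous one, and the last output is returned.

**Outer iteration.** Let $T:=\lfloor R/(k+1)\rfloor-1$ and $\omega:=D/(T^2\sqrt d)$. Let $[\,\cdot\,]_t$ denote rounding to the grid $\omega(\mathbb Z^d+\upsilon_t)$, where the shifts $\upsilon_t$ are independent and uniform on $[0,1]^d$. Starting from $z_0=y_0=x_0$, the algorithm computes

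$$z_t=[\mathscr A(y_{t-1})]_t,\qquad y_t=z_t+\frac{t-1}{t+2}(z_t-z_{t-1}),\qquad t=1,\dots,T, \tag{11}$$

and returns $\hat x=\mathscr A(z_T)$. Every call of $\mathscr A$ uses the same sample. Random rounding as a means of reusing randomness goes back to [17], and a random perturbation serves this purpose for finite sums in [12].

### 4.1 Convergence

Write $B_i:=B_{F_i}$ and $v_i(x,a):=\mathbb E\|\nabla f_i(x,w)-\nabla f_i(a,w)\|^2$.

**Lemma 3** *For all $a$, $x$ and $u$,*

$$v_i(x,a)\le4H\big(\min\{B_i(x,u),B_i(u,x)\}+B_i(a,u)\big). \tag{12}$$

*If $u=(a+x)/2$, then*

$$2\Psi_i(u)\le\Psi_i(a)+\Psi_i(x)-B_i(a,u)-B_i(x,u). \tag{13}$$

*Proof* A convex function $f$ on $\mathbb R^d$ with $H$-Lipschitz gradient satisfies $\|\nabla f(x)-\nabla f(u)\|^2\le2HB_f(x,u)$ [21, Theorem 2.1.5]. The left-hand side is symmetric in $x$ and $u$. Taking expectations and using $v_i(x,a)\le2v_i(x,u)+2v_i(a,u)$ gives (12). For the midpoint, $F_i(a)+F_i(x)-2F_i(u)=B_i(a,u)+B_i(x,u)$. This and the convexity of the quadratic term give (13). □

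**Lemma 4** *Let $z$ and $a$ be independent of the block, with $\Psi(a)\le\Phi(z)+\Delta$. Then $\Psi(a^+)\le\Phi(z)+7\Delta/8$ with probability at least $1-\beta/(2R)$.*

*Proof* By strong convexity, $p(z)\in\mathscr Y$. Let $u=(a+p(z))/2$. Convexity and smoothness give

$$0\le h_{t,i}\le r\|g_{t,i}\|,\qquad\|g_{t,i}\|\le Hr,\qquad\|u-x_t\|\le3r/2 .$$

Write $G_t=\sum_j\lambda_{t,j}\|g_{t,j}\|^2$.

By (10a) and (10b), $x_t$ minimizes $U_{t-1}+\lambda_t^T\mathbf c$ on $\mathscr Y$. This function is strongly convex with constant $1/(\gamma r^2)$. Hence

$$\min_{\mathscr Y}U_t\ge\min_{\mathscr Y}U_{t-1}+\lambda_t^T(\mathbf c(x_t)+h_t)-\tfrac12\gamma r^2G_t .$$

The convexity of $\operatorname{lse}$ and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ give

$$\operatorname{lse}(s_t)\le\operatorname{lse}(s_{t-1})+\lambda_t^T(\mathbf c(x_t)+h_t)+\gamma r^2G_t .$$

Sum both inequalities over $t$, and use $\min U_b\le U_b(u)$ and $U_0(u)\le1/(8\gamma)$. For every $i$, it follows that

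$$\sum_t\big(c_i(x_t)+h_{t,i}\big)\le\frac{\log m+1/8}{\gamma}+\sum_t\big(\lambda_t^T\mathbf c(u)+Z_t\big), \tag{14}$$

where

$$Z_t:=\sum_j\lambda_{t,j}\big(h_{t,j}+g_{t,j}^T(u-x_t)\big)+\tfrac32\gamma r^2G_t .$$

These variables satisfy $|Z_t|\le3r\sum_j\lambda_{t,j}\|g_{t,j}\|$. Hence $\gamma|Z_t|\le1$ and $Z_t^2\le9r^2G_t$.

Let $\mathbb E_t$ denote expectation given $w_1,\dots,w_{t-1}$, which determine $x_t$ and $\lambda_t$. For any adapted sequence with $\gamma|Y_t|\le1$, the exponential of $\sum_t(\gamma Y_t-\gamma\mathbb E_tY_t-\gamma^2\mathbb E_tY_t^2)$ is a supermartingale. Hence, with probability at least $1-\beta'$,

$$\sum_tY_t\le\sum_t\big(\mathbb E_tY_t+\gamma\mathbb E_tY_t^2\big)+\gamma^{-1}\log(1/\beta').$$

Apply this to $Y_t=Z_t$ and to $Y_t=-h_{t,i}$ for each $i$, with $\beta'=\beta/(2R(m+1))$. The conditional means are given by

$$c_i(x_t)+\mathbb E_th_{t,i}=\Psi_i(x_t),$$

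$$c_j(u)+\mathbb E_t\big[h_{t,j}+g_{t,j}^T(u-x_t)\big]=\Psi_j(u)-B_j(u,x_t).$$

Moreover, $(\frac32+9)\gamma r^2=1/(8H)$. With probability at least $1-\beta/(2R)$, inequality (14) therefore gives, for all $i$,

$$\sum_t\big(\Psi_i(x_t)-\gamma r^2v_i(x_t,a)\big)\le\frac\chi\gamma+\sum_t\sum_j\lambda_{t,j}\Big(\Psi_j(u)-B_j(u,x_t)+\frac{v_j(x_t,a)}{8H}\Big).$$

By (12), the last parenthesis is at most $\Psi_j(u)+B_j(a,u)/2$. By (13) with $x=p(z)$, this is at most $(\Psi(a)+\Phi(z))/2$. On the left-hand side, (12), (13) and $\gamma r^2\le1/(4H)$ show that each term is at least $2\Psi_i((a+x_t)/2)-\Psi(a)$. Dividing by $2b$ and using convexity gives

$$\Psi(a^+)-\Phi(z)\le\frac34\big(\Psi(a)-\Phi(z)\big)+\frac{\chi}{2\gamma b}.$$

The last term equals $84\chi H\Delta/(\eta b)=\Delta/8$. □

**Lemma 5** *Let $\zeta:=\beta D/(4R^3d^{3/2})$. With probability at least $1-\beta$, it holds that $z_t=[p(y_{t-1})]_t$ for all $t$, and $P(\hat x)\le\Phi(z_T)+\eta\zeta^2/2$.*

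*Proof* Since $0\le B_i(x,x_0)\le HD^2/2$ on $\mathscr X$, the point $a_0$ satisfies $\Psi(a_0)\le\Phi(z)+\Delta_0$. Suppose that $z$ is independent of the sample. Then Lemma 4, (9) and $\eta\ge H/n$ give

$$\Psi(\mathscr A(z))-\Phi(z)\le(7/8)^kHD^2/2\le\eta\zeta^2/2 \tag{15}$$

with probability at least $1-k\beta/(2R)$. By strong convexity, (15) implies $\|\mathscr A(z)-p(z)\|\le\zeta$.

Let $z_t^\circ$ and $y_t^\circ$ be generated by (11) with $p$ in place of $\mathscr A$, using the same shifts. These points do not depend on the sample. Since $(T+1)k\le R$, inequality (15) holds at all of $y_0^\circ,\dots,y_{T-1}^\circ,z_T^\circ$ with probability at least $1-\beta/2$.

The point $p(y_{t-1}^\circ)$ is independent of $\upsilon_t$. Hence each of its coordinates is within $\zeta$ of a rounding boundary with probability at most $2\zeta/\omega$. The probability that this happens for some $t$ and some coordinate is at most $2Td\zeta/\omega\le\beta/2$.

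Outside these two failure events, $\mathscr A(y_{t-1}^\circ)$ and $p(y_{t-1}^\circ)$ round to the same point for every $t$. By induction, $z_t=z_t^\circ$ and $y_t=y_t^\circ$. The bound on $P(\hat x)$ follows from (15) and $P\le\Psi$. □

**Theorem 3** *Let Assumption 3 hold, let $k$ and $\chi$ be given by (9), and suppose that $n\ge k$ and $R\ge2(k+1)$. Algorithm (11) uses one sample of $n$ scenarios and at most $R$ evaluations. With probability at least $1-\beta$,*

$$P(\hat x)-P^*\le C\chi k^3\,\frac{HD^2}{nR^2}.$$

*Proof* There are $T+1$ calls of $\mathscr A$, and each uses at most $k+1$ evaluations. The function $\Phi$ is convex, has the $\eta$-Lipschitz gradient $\eta(z-p(z))$, and attains its minimum $P^*$ at $x^*$. On the event of Lemma 5,

$$z_t=y_{t-1}-\nabla\Phi(y_{t-1})/\eta+\epsilon_t,\qquad\|\epsilon_t\|\le\omega\sqrt d/2 .$$

For any convex function with $\eta$-Lipschitz gradient and minimizer $x^*$, this iteration with the extrapolation in (11) satisfies [18, Proposition 2]

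$$\Phi(z_T)-\Phi(x^*)\le\frac{2\eta}{(T+1)^2}\Big(\|z_0-x^*\|+2\sum_{t=1}^Tt\|\epsilon_t\|\Big)^2 .$$

By the choice of $\omega$, the parenthesis is at most $2D$. Lemma 5 then gives $P(\hat x)-P^*\le9\eta D^2/(T+1)^2$. The claim follows from $b\ge n/(2k)$ and $T+1\ge R/(2k+2)$. □

As an example, suppose that the expectations are averages over $N$ scenarios, and take $n$ of order $N$. Theorem 3 then gives accuracy $\varepsilon$ after $\tilde O(N+\sqrt{NHD^2/\varepsilon})$ single-scenario computations, each of which covers all $m$ functions. This is the order known to be optimal for finite sums without constraints [20].

### 4.2 Nonsmooth Scenario Functions

Recourse costs, and Conditional Value-At-Risk constraints such as the one in [1], are in general nonsmooth. Suppose now that each $f_i(\cdot,w)$ is convex and $L$-Lipschitz on $\mathbb R^d$. A *regularized evaluation* with parameter $H$ is an exact evaluation of the expectations of

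$$f_i^H(x,w):=\min_y\Big\{f_i(y,w)+\frac H2\|y-x\|^2\Big\}.$$

For a two-stage problem, this means that each scenario problem is solved with a penalized copy of the first-stage variables.

**Corollary 1** *Let the scenario functions be convex and $L$-Lipschitz, let $\mathscr X$ have diameter at most $D$, and let $n\ge k$ and $R\ge2(k+1)$. One sample of $n$ scenarios and $R$ regularized evaluations give, with probability at least $1-\beta$,*

$$P(\hat x)-P^*\le C\sqrt{\chi k^3}\,\frac{LD}{R\sqrt n}.$$

*Proof* The functions $f_i^H$ satisfy Assumption 3, and $0\le f_i-f_i^H\le L^2/(2H)$. Apply Theorem 3 with $H=LR\sqrt n/(D\sqrt{\chi k^3})$. □

### 4.3 Lower Bound

The last theorem applies to every randomized algorithm that receives $n$ complete scenario functions and makes $R$ evaluations in $\mathscr X$. The proof places chains of the kind used in [19] [20] in more blocks of variables than the sample can cover.

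**Theorem 4** *Let $n\ge1$, $T=R+1$ and $d\ge Cn^2T^3\log(2nT)$, and let $\mathscr X$ be a ball of diameter $D$. For every algorithm and each case below, there is a problem with $m=1$ on which, with probability at least $3/4$, the error is at least*

*(a) $HD^2/(512nT^2)$, under Assumption 3;*

*(b) $LD/(32T\sqrt n)$, for convex $L$-Lipschitz scenario functions and regularized evaluations with any parameters;*

*(c) $LD/(12\sqrt{nT})$, for convex $L$-Lipschitz scenario functions and evaluations that return a value and a subgradient.*

*Proof* Center $\mathscr X$ at the origin, and set $\alpha=D/\sqrt{8nT}$ and $\tau=\alpha/(4T)$. Take $2n$ orthogonal blocks of variables, each of dimension

$$d_0=T+\big\lceil2(D/\tau)^2\log(16nT^2)\big\rceil .$$

In each block $j$, independently draw uniformly random orthonormal vectors $u_{j,1},\dots,u_{j,T}$. Write $x_{j,t}=u_{j,t}^Tx$ and $x_{j,0}=\alpha$, and define the links

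$$\phi_{j,t}(x):=(x_{j,t-1}-x_{j,t}-\tau)_+,\qquad t=1,\dots,T .$$

A scenario selects a uniformly random block $j$ and, in case (b), a uniformly random parity. Its function is

$$\text{(a)}\ \ \frac H8\sum_t\phi_{j,t}^2,\qquad\text{(b)}\ \ \frac L{\sqrt{2T}}\sum_{t\text{ of that parity}}\phi_{j,t},\qquad\text{(c)}\ \ L\max_t(\alpha-x_{j,t}-t\tau)_+ .$$

These functions are convex and nonnegative, and they have the required constants. They vanish at $\alpha\sum_{j,t}u_{j,t}\in\mathscr X$, so $P^*=0$.

Suppose that $|x_{j,t}|<\tau/2$ for all $t\ge s$. Then the contribution of block $j$ to an evaluation at $x$ depends only on $u_{j,1},\dots,u_{j,s}$. In (a), the links with $t>s$ vanish near $x$. In (b), links of equal parity act along orthogonal directions. They are therefore regularized separately, and a regularized link vanishes wherever the link does. In (c), the affine terms with $t>s$ are strictly below term $s$. The subgradient returned is zero at a zero of the function, and otherwise that of the first maximal term.

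Condition on the sampled indices and on the random choices of the algorithm. At least $n$ blocks are not sampled. Fix such a block $j$, and condition also on the vectors of all other blocks. Consider a modified run in which evaluation $s$ uses only the terms $t\le s$ of block $j$, and count the output as point number $T$. Point $s$ then depends only on $u_{j,1},\dots,u_{j,s-1}$. By concentration on the sphere, it satisfies, for each $t\ge s$,

$$\operatorname{Prob}\big(|x_{j,t}|\ge\tau/2\big)\le2\exp\Big(-\frac{(d_0-T)\tau^2}{2D^2}\Big)\le\frac1{8nT^2}.$$

If none of these events occurs, the modified run is the true run. A union bound over $s$, $t$ and $j$ shows that, with probability at least $3/4$, the output has $|x_{j,T}|<\tau/2$ in every block that was not sampled.

In each such block, $\sum_t\phi_{j,t}\ge\alpha-x_{j,T}-T\tau\ge\alpha/2$. The mean of the scenario functions of the block is then at least $H\alpha^2/(32T)$ in (a), $L\alpha/(4\sqrt{2T})$ in (b), and $L\alpha/2$ in (c). These blocks have total probability at least $1/2$, which gives the three bounds. Averaging over the random vectors yields a fixed problem. □

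Cases (a) and (b) show that Theorem 3 and Corollary 1 are optimal up to logarithmic factors. Case (c) shows that plain subgradient corrections cannot attain the rate of Corollary 1.

## 5 Conclusions

In this work, the number of evaluations needed by hybrid approximation algorithms for convex problems with expectation constraints has been determined, up to logarithmic factors, for two types of models. A model whose curvature is correct within a factor $\kappa$ gives linear convergence without constraints. With polynomially many constraints, the worst case takes $\tilde\Theta((\kappa-1)V/\varepsilon)$ evaluations. The drift assumption of [1] can thus be avoided by changing the algorithm, but no algorithm can recover the unconstrained rate. For one fixed sample of $n$ smooth scenarios, the optimal error after $R$ exact evaluations is $\tilde\Theta(HD^2/(nR^2))$ in high dimension, with or without constraints.

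Several questions remain open. When $\kappa$ and $\log m$ are both large, Theorem 1 depends on their product, while Theorem 2 gives essentially their maximum. The best linear rate for a small number of constraints has not been determined. Theorem 3 requires exact evaluations and contains powers of $\log d$. Lastly, no algorithm has been given here that attains bound (c) of Theorem 4.
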